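\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\LARGE\bf
On the Limits of Smooth Prescribed Performance Differentiation and
Position-Feedback Control of Unknown Euler--Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional, time-invariant, continuously differentiable designs
are considered, adaptive or not, whose states must stay bounded and away
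from singularities from every admissible initial state. It is proved that
no such differentiator meets a prescribed steady-state bound on the
derivative estimation error when the acceleration bound is unknown. Even
without noise, the worst error grows at least as the square root of that
bound. Moreover, a position-feedback controller of this class that keeps
all signals bounded for every fully actuated Euler--Lagrange system with
bounded disturbances exists if and only if there is one degree of freedom.
Both obstructions are removed by one relay per coordinate in the gain law.
The resulting model-free controller uses exact position measurements only.
For any number of degrees of freedom and any initial velocity, it
preserves the position funnel and enforces a prescribed steady-state bound
on the true velocity error.
\end{abstract}

\section{Introduction}
The accuracy of a differentiator is usually tied to a bound $L$ on the
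signal acceleration. The sliding-mode method in \cite{levant1998} is exact
when $L$ is known, and adaptive super-twisting schemes raise their gains
until sliding occurs \cite{shtessel2012,negrete2016}. The barrier
adaptation in \cite{obeid2018} does not use $L$, but its accuracy depends
on it. The limits that measurement noise imposes on all causal
differentiators are studied in \cite{seeber2026}. Recently,
\cite{gkesoulis2026} asked whether the derivative estimation error itself
can be prescribed. It provided a smooth one-state differentiator whose
steady-state error is at most $2\sqrt{L\rho_{d,\infty}}$, where
$\rho_{d,\infty}$ is the final width of an envelope on the signal
estimation error. A target accuracy is thus met once $L$ is known.

Prescribed performance control (PPC) \cite{bechlioulis2008} and funnel
control \cite{ilchmann2002} aim at bounds that hold without such
knowledge. Achieving this without output derivatives is singled out as an
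open problem in \cite{berger2021}. The designs that cover uncertain
Euler--Lagrange systems retain a parameter that must be tuned to the
plant. It is an observer gain in \cite{chowdhury2019,dimanidis2020}, an
envelope scale in \cite{gkesoulis2026}, and a delay in \cite{paul2026}.
The filter in \cite{schaa2026} needs no tuning, but it requires a constant
input matrix and excludes quadratic velocity terms. The global tracking
controller in \cite{loria2016} uses the model. Known impossibility results
do not explain this situation. The counterexamples in \cite{mazenc1994}
rely on finite escape of an unmeasured state, which the energy balance
excludes here. The obstruction for smooth regulators in \cite{bin2023}
concerns exact asymptotic regulation. This raises the following question.
Can a better barrier function or adaptation law remove the last
plant-dependent parameter?

The answer is shown to be negative for finite-dimensional, time-invariant
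$C^1$ designs that must work from every admissible initial state, and
positive once a relay is allowed. The contributions are as follows.

\begin{itemize}
\item Every such filter whose state stays bounded and away from
singularities has a blind tube. It is centered on a slow signal, and no
motion inside it, however fast or persistent, drives the state out of a
fixed compact set (Theorem~\ref{thm:blind}). Hence the $\sqrt L$ law of
\cite{gkesoulis2026} has optimal order in this class, even without noise
(Theorem~\ref{thm:difflower}).
\item With two or more degrees of freedom, no such position-feedback
controller keeps all signals bounded for all Euler--Lagrange systems with
bounded disturbances. Failure occurs without gravity and with inertia
uniformly close to the identity (Theorem~\ref{thm:nogo}). The restriction
on the dimension is sharp (Corollary~\ref{cor:iff}).
\item For exact measurements, a relay-driven gain gives the differentiator
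of \cite{gkesoulis2026} a prescribed steady-state accuracy with $L$
unknown (Theorem~\ref{thm:diffupper}). It also yields one controller that
enforces the position funnel and a steady-state velocity bound for all
these systems (Theorem~\ref{thm:closedloop}).
\end{itemize}
\noindent\textit{Notation.}
The symbol $\norm\cdot$ stands for the Euclidean norm and the matrix norm
it induces, and $X^+$ for the pseudoinverse of $X$. The function $\sgn$
acts componentwise, and equations containing it are understood in the
Filippov sense \cite{filippov1988}. Piecewise constant functions have
finitely many jumps on bounded intervals. In proofs, $A$ and $c$ are
positive constants that do not depend on time and may change between
occurrences.

\section{Motions hidden from a smooth filter}\label{sec:blind}
A \emph{smooth filter} with measurement $y\in\R^n$ is a system
\begin{equation}\label{eq:filter}
 \dot x=F(x,y)\quad\text{with output}\quad H(x,y),
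\end{equation}
where $F$ and $H$ are $C^1$ on a nonempty open set
$\mathcal D\subseteq\R^N\times\R^n$. The dimension $N$ is arbitrary.
Barrier functions are covered because $\mathcal D$ may have a boundary.
Adaptive gains, exponential envelopes, and sinusoidal references are
covered as components of $x$. A solution is called \emph{confined} if it
exists on $[0,\infty)$ and stays in a compact subset of its domain. This
is the usual conclusion of a PPC theorem, namely bounded signals and
normalized errors bounded away from $\pm1$.

Let the filter be driven by a signal generator of order $r\ge1$ and by an
additional motion $w$,
\begin{equation}\label{eq:generator}
 \dot x=F(x,y+w),\qquad y^{(r)}=\Theta(p)+B(p)a.
\end{equation}
The state is $p=\col(x,y,\dot y,\ldots,y^{(r-1)})$, with domain
$\mathcal O=\mathcal D\times\R^{n(r-1)}$. The maps $\Theta,B$ are $C^1$ on
$\mathcal O$ and $B(p)$ is invertible. An input $a$ is admissible if it is
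piecewise constant with $\norm a\le1$. Write $\mathcal R(p)$ for the set
reached from $p$ by admissible inputs when $w=0$.

\begin{theorem}\label{thm:blind}
Suppose that, for $w=0$ and some initial state $p_0$, every admissible
input gives a confined solution of \eqref{eq:generator}. Then there exist
a compact set $K\subseteq\mathcal O\cap\overline{\mathcal R(p_0)}$, a
point $p^*\in K$, a number $\delta>0$, and a causal rule for choosing an
admissible input with the following property. The solution from $p^*$
exists and stays in $K$ as long as $w$ is continuous and
$\norm w\le\delta$. The pairs $(x,y+w)$ then stay in a fixed compact
subset of $\mathcal D$.
\end{theorem}

No bound on $\dot w$ is involved. The proof starts from the invariant sets
of control theory \cite{colonius2000} and the maximal-rank argument of
\cite{krener1974}, but no accessibility condition is assumed.

\begin{proof}
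\textit{A minimal invariant set.}
Let $f_a$ be the vector field of \eqref{eq:generator} for $w=0$ and
constant $a$. Call a set invariant if it is forward invariant under every
$f_a$ with $\norm a\le1$. Some $p_1\in\mathcal R(p_0)$ has
$\mathcal R(p_1)$ contained in a compact subset of $\mathcal O$.
Otherwise, take compact sets $\mathcal O_j\subset\mathcal O$ such that
every compact subset of $\mathcal O$ lies in one of them. Steering
successively out of $\mathcal O_1,\mathcal O_2,\ldots$, with a pause of
unit length after each step, would give a solution that is not confined.

By continuous dependence, $\overline{\mathcal R(p_1)}$ is compact and
invariant. By Zorn's lemma it contains a minimal nonempty compact
invariant set $K$. Minimality gives $\overline{\mathcal R(p)}=K$ for every
$p\in K$.

\textit{A compact family of disks.}
A program is a finite list of constant admissible inputs with positive
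durations. Its endpoint for $w=0$ is a $C^1$ function of the initial state
and the durations. Let $m\ge1$ be the largest rank of the derivative with
respect to the durations, over all programs and all initial states in $K$.
A program that attains $m$ does so on a relatively open subset of $K$, and
this subset can be reached from every point of $K$. By concatenation,
every point of $K$ has a program of rank $m$. Its total duration can be
taken at least one, since flows are local diffeomorphisms.

Compactness now gives finitely many programs, with total durations
$T_j\ge1$, compact sets $K_j\subseteq K$, and a number $\varrho>0$ with
two properties. First, for each $p\in K$, some $K_j$ contains all points
of $K$ within distance $\varrho$ of $p$. Second, $m$ durations of program
$j$ can be selected so that, for each initial state in $K_j$, shifting
them by $u\in\R^m$ defines an immersion
\begin{equation*}
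 \psi:\{\norm u\le\varrho\}\to K,\qquad u\mapsto\text{endpoint}.
\end{equation*}
Call each such $\psi$ a disk and $\psi(0)$ its center. If
$\Phi_j(t,\cdot)$ is the flow of program $j$, then $\Phi_j(T_j,p)$ is the
center of a disk for every $p\in K_j$.

For any disk $\psi$, any $j$, and any $t\in[0,T_j]$, put
$\chi_t(u)=\Phi_j(t,\psi(u))\in K$. These maps are immersions whose
derivatives depend continuously on parameters in compact sets. Hence all
singular values of all $D\chi_t(u)$ lie in $[\gamma,1/\gamma]$ for one
$\gamma\in(0,1/2]$.

Fix one such map $\chi$ and let $S(u)$ be the range of $D\chi(u)$. Then
\begin{equation}\label{eq:tangent}
 f_a(\chi(u))\in S(u)\quad\text{for all }\norm a\le1.
\end{equation}
Indeed, append the input $a$ for a time $t'>0$. The derivative of the new
endpoint with respect to $(u,t')$ is an invertible matrix times
$[\,D\chi(u)\ \ f_a(\chi(u))\,]$, and its rank cannot exceed $m$.

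\textit{Tangency of the hidden motion.}
Suppose a constant vector $b$ lies in $S(u)$ for all $\norm u<\varrho$. By
Peano's theorem, $du/d\lambda=D\chi(u)^+b$ has solutions. They have speed
at most $\norm b/\gamma$ and satisfy
$\chi(u(\lambda))=\chi(u(0))+\lambda b$. Locally $\chi$ is an embedding,
and small translations along $b$ therefore map a piece of its local image
into that image. Translations preserve tangent spaces, so $S(u(\lambda))$
is locally constant, hence constant, in $\lambda$. With
\eqref{eq:tangent}, this gives
\begin{equation}\label{eq:difference}
 f_0(\chi(u)+b)-f_0(\chi(u))\in S(u)
\end{equation}
whenever $\norm u+\norm b/\gamma<\varrho$.

Let $E_i$ be the coordinate subspace of the block $y^{(i)}$. Subtracting
$f_0$ from $f_a$ in \eqref{eq:tangent} gives $E_{r-1}\subseteq S(u)$,
because $B$ is invertible. Suppose $E_i\subseteq S(u)$ for all
$\norm u<\varrho$ and some $i\ge1$. For small $b\in E_i$, the vector in
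\eqref{eq:difference} is the copy of $b$ in $E_{i-1}$ plus an element of
$E_{r-1}$. Thus $E_{i-1}\subseteq S(u)$, and by induction $S(u)$ contains
every $E_i$. Finally, let $b$ be the copy of $w$ in $E_0$ and remove from
\eqref{eq:difference} its component in $E_{r-1}$. With
\begin{equation*}
 \Delta(p,w):=\col\bigl(F(x,y+w)-F(x,y),0,\ldots,0\bigr),
\end{equation*}
it follows that
\begin{equation}\label{eq:hidden}
 \Delta(\chi(u),w)\in S(u)
\end{equation}
for $\norm u\le\varrho/2$ and $\norm w<\gamma\varrho/2$.

\textit{Choice of the input.}
Choose $0<\delta<\gamma\varrho/2$ so that $(x,y+w)\in\mathcal D$ and
$\norm{\Delta(p,w)}\max_jT_j\le\gamma^2\varrho$ for all $p\in K$ and
$\norm w\le\delta$. Let $p^*$ be the center of any disk.

Suppose that at a decision time, relabeled as $t=0$, the state is the
center of a disk $\psi$. Select $j$ such that $K_j$ contains all points of
$K$ within distance $\varrho$ of this state, and apply program $j$. By
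Peano's theorem, the equation
\begin{equation*}
 \dot u=D\chi_t(u)^+\Delta(\chi_t(u),w(t)),\qquad u(0)=0,
\end{equation*}
has a solution with $\norm{u(t)}\le\gamma\varrho\le\varrho/2$ for
$t\le T_j$, as long as $\norm w\le\delta$. By \eqref{eq:hidden}, the curve
$p(t)=\chi_t(u(t))$ satisfies $\dot p=f_{a(t)}(p)+\Delta(p,w)$, which is
\eqref{eq:generator}. By uniqueness it is the actual solution, and it lies
in $K$. Moreover $\norm{\psi(u(T_j))-\psi(0)}\le\varrho$, so
$\psi(u(T_j))\in K_j$. Hence $p(T_j)$ is again the center of a disk. Since
$T_j\ge1$, repeating this step proves the claim.
\end{proof}

\section{Differentiation with an unknown acceleration bound}
\label{sec:diff}
In this section the signal $y$ is scalar and $\hat v$ is the output of the
differentiator.

\begin{theorem}\label{thm:difflower}
Let $1\le j<r$ and let $\hat v=H(x,y)$ be the output of a smooth filter.
Suppose there are $(x_0,y_0)\in\mathcal D$ and $d_0>0$ such that the
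solution from $(x_0,y_0)$ is confined for every $C^r$ signal with
$y(0)=y_0$ and $|(y-y_0)^{(i)}|\le d_0$, $0\le i\le r$. Then there are
$c>0$ and an initial state in $\mathcal D$, which is a limit of states on
these solutions, with the following property. For every sufficiently large
$L$, some $C^r$ signal with $|y^{(i)}|\le L$, $0\le i\le r$, gives a
confined solution with
\begin{equation}\label{eq:lower}
 \limsup_{t\to\infty}|\hat v(t)-y^{(j)}(t)|\ge cL^{j/r}.
\end{equation}
\end{theorem}
\begin{proof}
Generate a signal $b$ by $(d/dt+1)^{r+1}(b-y_0)=\kappa a$, starting at
rest at $y_0$. For small $\kappa>0$, every admissible $a$ gives one of the
signals in the hypothesis. Apply Theorem~\ref{thm:blind} to this generator
with $w=\delta\sin\omega t$. The filter receives $y=b+\delta\sin\omega t$,
while $|\hat v|$ and $|b^{(i)}|$, $0\le i\le r$, are bounded by one
constant $A_0$ independent of $\omega$. For $L\ge A_0+\delta$, choose
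$\omega\ge1$ from $\delta\omega^r=L-A_0$. Then $|y^{(i)}|\le L$, and the
left-hand side of \eqref{eq:lower} is at least $\delta\omega^j-2A_0$.
\end{proof}

For $j=1$ and $r=2$, \eqref{eq:lower} matches the order of the bound
$2\sqrt{L\rho_{d,\infty}}$ in \cite{gkesoulis2026}. No smooth adaptation
of the envelope improves this order while keeping the solutions confined.

A relay does improve it. Given a target accuracy $\sigma>0$, consider
\begin{equation}\label{eq:relaydiff}
\begin{aligned}
 \hat v=\dot y_d&=\atanh\eta,& \eta&=k^2(y-y_d),\\
 \dot\zeta&=\hat v+\sigma\sgn s,& s&=y-\zeta,\\
 \dot k&=s^2/(1+s^2).
\end{aligned}
\end{equation}
The first line is the differentiator of \cite{gkesoulis2026} with envelope
$k^{-2}$. The second line can slide on $s=0$ exactly when the derivative
estimation error $z:=\hat v-\dot y$ satisfies $|z|\le\sigma$. Raising a
gain until sliding occurs is a standard idea
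\cite{shtessel2012,negrete2016}. Here the relay serves only as a monitor
of accuracy.

\begin{theorem}\label{thm:diffupper}
Let $y$ be $C^2$ with $\dot y$ and $\ddot y$ bounded by unknown constants.
For any $k(0)>0$, $|\eta(0)|<1$, and $\zeta(0)$, system
\eqref{eq:relaydiff} has a unique global solution. The signals
$k,s,\hat v$ are bounded, $\sup_t|\eta(t)|<1$, and
$\limsup_{t\to\infty}|z(t)|\le\sigma$.
\end{theorem}
\begin{proof}
\textit{Existence and uniqueness.}
The monitor obeys $\dot s=-z-\sigma\sgn s$. In the coordinates
$(y_d,s,k)$, the vector field is locally Lipschitz apart from the term
$-\sigma\sgn s$. A Filippov solution therefore exists, and monotonicity of
$\sgn$ with Gronwall's inequality gives forward uniqueness.
Differentiating $\hat v$ gives
\begin{equation*}
 \dot z=-\frac{k^2}{1-\eta^2}\bigl(z-2\dot kk^{-3}\eta\bigr)-\ddot y.
\end{equation*}
Let $|\ddot y|\le L$. Since $0\le\dot k\le1$, wherever $|z|>2k^{-3}$,
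\begin{equation}\label{eq:zdecay}
 \tfrac{d}{dt}|z|\le-k^2\bigl(|z|-2k^{-3}\bigr)+L.
\end{equation}
Thus $z$ and $\hat v$ are bounded, $\sup_t|\eta|<1$, and the solution is
global.

\textit{Accuracy.}
If $k\to\infty$, then \eqref{eq:zdecay} gives $z\to0$. Once
$|z|\le\sigma/2$ holds permanently, $s$ reaches zero in finite time and
stays there. Then $k$ is eventually constant, a contradiction. Hence $k$
is bounded, and so is $\dot z$. Since $s$ is Lipschitz and $s^2/(1+s^2)$
is integrable, $s\to0$. For fixed $h>0$,
\begin{equation}\label{eq:average}
 \Bigl|\int_t^{t+h}z\Bigr|\le\sigma h+|s(t)|+|s(t+h)|.
\end{equation}
Therefore $\limsup_t|z|\le\sigma+h\sup_t|\dot z|$, and $h$ is arbitrary.
\end{proof}

\section{Limits of smooth position feedback}\label{sec:nogo}
The plants considered have coordinates $q\in\R^n$, torque $\tau\in\R^n$,
and disturbance $d$, and they obey
\begin{equation}\label{eq:EL}
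 M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+d(t).
\end{equation}

\begin{assumption}\label{ass:plant}
The maps $M$ and $g$ are smooth, $M(q)$ is symmetric and positive
definite, and $C$ is formed from the Christoffel symbols of $M$. The
disturbance is measurable and bounded.
\end{assumption}

Thus $C$ is linear in $\dot q$ and $\dot M-2C$ is skew-symmetric. A
\emph{smooth controller} is a smooth filter $\dot x=F(x,q)$ with
$\tau=H(x,q)$. The closed-loop state $\col(x,q,\dot q)$ has domain
$\mathcal D\times\R^n$.

\begin{theorem}\label{thm:nogo}
Fix a smooth controller. Suppose that for one plant satisfying
Assumption~\ref{ass:plant}, one initial state, and some $d_0>0$, every
piecewise constant disturbance with $\norm d\le d_0$ gives a confined
solution. Then there is an initial state $p^*\in\mathcal D\times\R^n$,
which is a limit of states on these solutions, from which the following
hold.
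\begin{itemize}
\item[(a)] For the same plant there is $c>0$ such that, for every
sufficiently large $D$, some disturbance with $\norm d\le D$ gives
$\limsup_{t\to\infty}\norm{\dot q(t)}\ge c\sqrt D$.
\item[(b)] Let $n\ge2$ and $\varepsilon>0$. There are a plant and a
disturbance satisfying Assumption~\ref{ass:plant}, with $g=0$, $M$
periodic, and $\sup_q\norm{M(q)-I}\le\varepsilon$, for which
$\norm{\dot q(t)}\to\infty$.
\end{itemize}
In both cases $(x,q)$ stays in a fixed compact subset of $\mathcal D$.
\end{theorem}

In (b), kinetic energy is stored in small closed geodesics, which are
linked so that the motion can follow the blind tube. Gaining energy along
hyperbolic closed geodesics and their connections is a known mechanism in
Hamiltonian dynamics \cite{delshams2000}.

\begin{proof}
\textit{A virtual plant.}
Let $M_0,C_0,g_0$ describe the plant in the hypothesis. Apply
Theorem~\ref{thm:blind} to
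\begin{equation}\label{eq:virtual}
\begin{aligned}
 &\dot x=F(x,y+w),\\
 &M_0(y)\ddot y+C_0(y,\dot y)\dot y+g_0(y)=H(x,y)+d_0a.
\end{aligned}
\end{equation}
Put $q=y+w$. While $\norm w\le\delta$, the pair $(x,q)$ stays in a fixed
compact subset of $\mathcal D$, and $\dot y,\ddot y,H(x,q)$ have bounds
independent of $w$. Suppose $q$ is $C^1$ and piecewise $C^2$, with
$w(0)=\dot w(0)=0$. For any plant, $\col(x,q,\dot q)$ is then the
closed-loop solution from $p^*$ under the disturbance
\begin{equation}\label{eq:realize}
 d:=M(q)\ddot q+C(q,\dot q)\dot q+g(q)-H(x,q).
\end{equation}
For (a), take $w=\delta\sin^2(\omega t)\col(1,0,\ldots,0)$. Then
$\norm d\le A(1+\omega^2)$ and $\limsup_t\norm{\dot q}\ge\delta\omega-A$,
with $A$ independent of $\omega$. Solving $A(1+\omega^2)=D$ for $\omega$
proves (a).

\textit{Construction of the inertia.}
Set $\ell=\delta/5$ and $r_0=\ell/4$. Let $\vartheta:\R\to[0,1]$ be
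smooth, supported in $(-1,1)$, equal to one near zero, and nonincreasing
on $[0,1]$. The function $\phi(u)=(u^2-u)\vartheta(u)$ satisfies
$\phi'(u)>-1$ for $u>0$. For $0<\kappa<\ell/12$ and a radius $r$, define
\begin{equation*}
 R(r)=r+\kappa\phi\bigl((r-r_0)/\kappa\bigr).
\end{equation*}
Then $R(r)=r_0+(r-r_0)^2/\kappa$ near $r_0$, $R'>0$ on $(r_0,\infty)$, and
$R(r)=r$ outside $(\ell/6,\ell/3)$. Define $\nu:\R^2\to\R$ by $\nu=R(r)/r$
at distance $0<r\le\ell/3$ from a point of the lattice $\ell\mathbb Z^2$,
and by $\nu=1$ elsewhere. This function is smooth and periodic. Choose
$\kappa$ so small that $\nu>0$ and $|\nu^2-1|\le\min\{\varepsilon,1/2\}$.
With a bar denoting the first two coordinates, take
\begin{equation*}
 M(q)=\diag\bigl(\nu(\bar q)^2I_2,\,I_{n-2}\bigr),\qquad g=0.
\end{equation*}
The last $n-2$ coordinates decouple. Set $w_i=0$ for these, so that the
corresponding components of \eqref{eq:realize} are bounded. For a planar
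curve $\Gamma(s)$, write
$\mathcal G(\Gamma)=\nu^2\Gamma''+\bar C(\Gamma,\Gamma')\Gamma'$, where
$\bar C$ is the Coriolis matrix of $\nu^2I_2$. Geodesics are the solutions
of $\mathcal G(\Gamma)=0$.

\textit{Closed geodesics and their connections.}
In polar coordinates about a lattice point $b$, the metric on
$r\le\ell/3$ is $\nu^2dr^2+R^2d\theta^2$. Since $R'(r_0)=0$ and
$R(r_0)=r_0$, the circle $b+o(s)$ with
$o(s)=r_0\col(\cos(s/r_0),\sin(s/r_0))$ is a unit-speed geodesic. In
$r>r_0$, the unit-speed geodesics with the same angular momentum satisfy
\begin{equation}\label{eq:clairaut}
 \theta'=r_0/R^2,\qquad r'=\pm\nu^{-1}\sqrt{1-r_0^2/R^2}.
\end{equation}
The square root is positive for $r>r_0$. Near $r_0$ it equals $r-r_0$
times a smooth positive function. Hence an outgoing solution approaches a
phase shift of $b+o(s)$ exponentially, together with two derivatives, as
$s\to-\infty$. An incoming solution does so as $s\to+\infty$.

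Let $b'$ be one of the four lattice neighbors of $b$. An outgoing solution
leaves the disk of radius $\ell/3$ along a line at distance $r_0$ from
$b$. Rotate it about $b$ so that this line has direction $b'-b$. It then
enters the disk about $b'$ before meeting any other disk, and its angular
momentum about $b'$ is again $r_0$. It therefore continues as an incoming
solution of \eqref{eq:clairaut} about $b'$. This gives a geodesic
$\Gamma_0$ that connects the two circles and stays within $2\ell$ of $b$.

Consider a parameter interval of large length $S$ and a given circular
motion $b+o(s+s_0)$. Shift the parameter of $\Gamma_0$ so that it is
backward asymptotic to this motion. The shift is determined modulo
$2\pi r_0$, so the origin of $\Gamma_0$ can be placed within $\pi r_0$ of
the midpoint of the interval. On the first and last unit subintervals,
interpolate between $\Gamma_0$ and its asymptotic circular motions with a
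fixed smooth cutoff. The resulting transfer $\Gamma$ starts as
$b+o(s+s_0)$, ends as $b'+o(s+s_1)$ for some $s_1$, and satisfies
\begin{equation}\label{eq:transfer}
\begin{gathered}
 \norm{\Gamma-b}\le2\ell,\qquad \tfrac12\le\norm{\Gamma'}\le2,\\
 \norm{\mathcal G(\Gamma)}\le Ae^{-cS}.
\end{gathered}
\end{equation}
The last bound holds because $\Gamma$ is a geodesic outside the two
subintervals and is exponentially $C^2$-close to one on them. By
periodicity, the constants do not depend on $b,b',s_0,S$. Remaining on the
circle about $b$ also satisfies \eqref{eq:transfer}.

\textit{Pursuit of the virtual plant.}
Let $v_*>0$ bound $\norm{\dot y}$ on $K$. Put $h=\ell/(4v_*)$ and
$s(t)=(t+t_*)^2/2$, where $t_*$ is so large that \eqref{eq:transfer}
applies for $S\ge ht_*$. Let $b_0=b_1$ be a lattice point nearest to
$\bar y(0)$. On $[0,h]$, let $\bar q$ be a smooth curve within $2\ell$ of
$b_0$ that has the initial position and velocity of $\bar y$ and equals
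$b_0+o(s(t))$ near $t=h$.

At time $jh$, $j\ge1$, inspect coordinate $i=1$ if $j$ is odd and $i=2$ if
$j$ is even. If $|y_i(jh)-b_{j,i}|>\ell/2$, let $b_{j+1}$ be the neighbor
of $b_j$ toward $y_i(jh)$ in that coordinate. Otherwise let
$b_{j+1}=b_j$. On $[jh,(j+1)h]$ set $\bar q(t)=\Gamma(s(t))$, where
$\Gamma$ is the corresponding transfer or circular motion. This defines a
smooth $\bar q$ causally, and \eqref{eq:virtual} is solved on each
interval with $\bar w=\bar q-\bar y$.

While $\norm w\le\delta$, each $y_i$ moves by at most $\ell/2$ in time
$2h$. By induction, its distance from the current center coordinate is at
most $\ell$ before an inspection and at most $\ell/2$ after it. Hence
$|y_i-b_{j,i}|\le5\ell/4$ on $[jh,(j+1)h]$ for $i=1,2$. With
\eqref{eq:transfer}, this gives $\norm w\le4\ell<\delta$. The value
$\delta$ is thus never reached, and the construction continues for all
time.

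\textit{Bounded force and unbounded speed.}
Since $\ddot s=1$, for $t\ge h$,
\begin{equation*}
 \nu^2\ddot{\bar q}+\bar C(\bar q,\dot{\bar q})\dot{\bar q}
 =\nu^2\Gamma'+(t+t_*)^2\mathcal G(\Gamma).
\end{equation*}
On interval $j$, the parameter length is $S\ge h(jh+t_*)$. By
\eqref{eq:transfer}, the right-hand side is bounded uniformly in $j$. The
disturbance \eqref{eq:realize} is therefore bounded, while
$\norm{\dot q}\ge(t+t_*)/2$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:difflower} and~\ref{thm:nogo} start from a limit of
reachable states. For a design with a fixed initialization, they give
failure after one arbitrarily small jump of the state. In case (b), the
approach to $p^*$ is reproduced on the new plant through
\eqref{eq:realize}. Delays, resets, and general time-varying coefficients
are outside the class \eqref{eq:filter}.
\end{remark}

\begin{remark}
The inertia in (b) has bounded derivatives, so the standard bound
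$\norm{C(q,\dot q)}\le k_c\norm{\dot q}$ holds. The constant $k_c$ depends
on the controller, and $M$ is not claimed to come from a particular
linkage. There is thus no conflict with designs tuned to a known
uncertainty set, such as \cite{gkesoulis2026,paul2026}.
\end{remark}

\section{Relay-adapted tracking design}\label{sec:design}
\begin{assumption}\label{ass:reference}
The reference $q_r$ and the envelopes $\rho_1,\ldots,\rho_n$ are bounded
$C^2$ functions with bounded first and second derivatives, and
$\inf_t\rho_i(t)>0$ for each $i$.
\end{assumption}

Let $P=\diag(\rho_1,\ldots,\rho_n)$, and let $\mathcal T$ apply $\atanh$
to each component of a vector in $(-1,1)^n$. As in \cite{gkesoulis2026},
the barrier is $U(\xi)=\frac12\norm{\mathcal T(\xi)}^2$. Its gradient $G$
has components $\atanh(\xi_i)/(1-\xi_i^2)$. For a target accuracy
$\sigma>0$, the controller is
\begin{equation}\label{eq:controller}
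\begin{aligned}
 \xi&=P^{-1}(q-q_r),& \eta&=k^2(\xi-\xi_d),\\
 \hat v&=\dot\xi_d=\mathcal T(\eta),&
 \tau&=-kP^{-1}\bigl(G(\xi)+\hat v\bigr),\\
 \dot\zeta&=\sigma\sgn(\xi-\zeta),& \dot k&=\norm{\xi-\zeta}^2.
\end{aligned}
\end{equation}
It has $2n+1$ states and uses only $q-q_r$ and $P$. Damping is injected
through a position filter, in the spirit of \cite{berghuis1993}, and the
gain law has the classical form of \cite{willems1984}. The state $\zeta$
is a rate-limited copy of $\xi$. The relay reaches the torque only through
$k$, so $\tau$ is continuous.

\section{Global stability and gain convergence}\label{sec:analysis}
\begin{theorem}\label{thm:closedloop}
Let Assumptions~\ref{ass:plant} and~\ref{ass:reference} be satisfied, with
$n$ arbitrary. Let $k(0)>0$ and $\xi(0),\eta(0)\in(-1,1)^n$, and let
$\dot q(0)$ and $\zeta(0)$ be arbitrary. Then \eqref{eq:EL} and
\eqref{eq:controller} have a unique global solution. All states and $\tau$
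are bounded, and $\xi,\eta$ stay in a compact subset of $(-1,1)^n$. For
each $i$,
\begin{equation}\label{eq:guarantees}
\begin{gathered}
 |q_i(t)-q_{r,i}(t)|<\rho_i(t)\quad\text{for all }t\ge0,\\
 \limsup_{t\to\infty}|\dot\xi_i(t)|\le\sigma.
\end{gathered}
\end{equation}
If $\rho_i\to\rho_{i,\infty}$, then
$\limsup_{t\to\infty}|\dot q_i-\dot q_{r,i}|\le\sigma\rho_{i,\infty}$.
\end{theorem}
\begin{proof}
\textit{Local solution and normalized dynamics.}
Write $v=\dot\xi$ and $s=\xi-\zeta$, so that $\dot s=v-\sigma\sgn s$. As
in Theorem~\ref{thm:diffupper}, there is a unique maximal solution with
$\xi,\eta\in(-1,1)^n$. Along it, $q$ lies in a fixed compact set and
$|\zeta_i|\le\max\{1,|\zeta_i(0)|\}$. Hence $0\le\dot k\le A$ and
$k\ge k(0)$.

Put $\alpha=\dot q_r+\dot P\xi$ and $\tilde v=Pv=\dot q-\alpha$. Then
\begin{equation}\label{eq:errorEL}
 M\dot{\tilde v}+C\tilde v=\tau+f,\qquad \norm f\le A(1+\norm v),
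\end{equation}
where $f=d-g-M\dot\alpha-C\alpha$. The bound holds because $\alpha$ is
bounded, while $\dot\alpha$ and $C$ grow at most linearly in $v$. The
momentum $\Pi=PMPv$ satisfies, for some $\mu>0$,
\begin{equation}\label{eq:momentum}
\begin{gathered}
 v^\top\Pi\ge\mu\norm v^2,\qquad\norm\Pi\le A\norm v,\\
 \|\dot\Pi+k(G+\hat v)\|\le A(1+\norm v^2).
\end{gathered}
\end{equation}
The inequalities $u\le\atanh u\le u/(1-u^2)$ on $[0,1)$ give
$\norm\xi^2\le2U\le\xi^\top G$. Treating $|\xi_i|\le1/2$ and
$|\xi_i|>1/2$ separately gives $\norm G\le A(\norm\xi+\xi^\top G)$. With
\begin{equation*}
 Q:=\norm v^2+\norm{\hat v}^2+\xi^\top G,
\end{equation*}
it follows that $\|\dot\Pi\|\le A(1+k\sqrt Q+kQ)$. Finally,
\begin{equation}\label{eq:eta}
 \dot\eta=k^2\bigl(v-\hat v+2\dot kk^{-3}\eta\bigr).
\end{equation}
Thus $|\hat v_i|$ decreases whenever it exceeds $|v_i|+A$. In particular,
$\hat v$ is bounded on every initial time interval on which $v$ is
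bounded.

\textit{Three differential inequalities.}
Let $W(\eta)=\sum_i\int_0^{\eta_i}\atanh u\,du$, which lies in
$[0,n\ln2]$, and define the energy
\begin{equation*}
 \mathcal E=\tfrac12v^\top\Pi+kU(\xi)+W(\eta)/k.
\end{equation*}
By skew-symmetry, the first term has derivative
$-kv^\top(G+\hat v)+v^\top Pf$. By \eqref{eq:eta}, the last term has
derivative at most $k\hat v^\top(v-\hat v)+A\norm{\hat v}$. Therefore
\begin{equation}\label{eq:energy}
 \dot{\mathcal E}\le-k\norm{\hat v}^2
 +A\bigl(\norm v+\norm v^2+\norm{\hat v}\bigr)+\dot kU.
\end{equation}
From \eqref{eq:momentum} and
$2|\xi^\top\hat v|\le\xi^\top G+\norm{\hat v}^2$,
\begin{equation}\label{eq:virial}
\begin{aligned}
 \tfrac d{dt}(\xi^\top\Pi)\le{}&-\tfrac k2\xi^\top G
 +\tfrac k2\norm{\hat v}^2\\
 &+A\bigl(\norm\xi+\norm v^2\bigr).
\end{aligned}
\end{equation}
For an absolutely continuous $\varphi$, write
$-\dot\varphi^\top\Pi=-v^\top\Pi+(v-\dot\varphi)^\top\Pi$. Young's
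inequality gives a fixed $A_1>0$ such that
\begin{equation}\label{eq:cross}
\begin{aligned}
 -\tfrac d{dt}(\varphi^\top\Pi)\le{}&-\tfrac\mu2\norm v^2
 +A_1\norm{v-\dot\varphi}^2\\
 &+A\norm\varphi\bigl(1+k\sqrt Q+kQ\bigr).
\end{aligned}
\end{equation}

\textit{Global existence.}
Inequality \eqref{eq:energy} implies
$\dot{\mathcal E}\le A(1+\mathcal E)$. On a bounded time interval, $v$,
$U$, and $k$ are therefore bounded, and so is $\hat v$. Then $\xi$ and
$\eta$ stay away from the boundary of the cube, and the solution is
global.

\textit{Boundedness of the gain.}
Suppose $k\to\infty$. Take $\varphi=\xi-\xi_d$, so that
$v-\dot\varphi=\hat v$ and $\norm\varphi\le\sqrt n/k^2$. With
$b=1/(4A_1)$, set
\begin{equation*}
 V=\mathcal E+\tfrac12\xi^\top\Pi-bk\varphi^\top\Pi.
\end{equation*}
Combine \eqref{eq:energy}--\eqref{eq:cross}, using $\dot kU\le AQ$ and
$\dot k|\varphi^\top\Pi|\le A\sqrt Q$. This gives
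\begin{equation*}
\begin{aligned}
 \dot V\le{}&-k\Bigl(\tfrac12\norm{\hat v}^2+\tfrac14\xi^\top G
 +\tfrac{b\mu}2\norm v^2\Bigr)\\
 &+A\bigl(Q+\sqrt Q+1/k\bigr).
\end{aligned}
\end{equation*}
For large $k$, Young's inequality yields $\dot V\le-ckQ+A/k$. The two
cross terms in $V$ have magnitude at most $A\norm v(\norm\xi+1/k)$, and
$\mathcal E\ge\frac\mu2\norm v^2+\frac k2\norm\xi^2$. Hence, for large
$k$,
\begin{equation*}
 \tfrac\mu4\norm v^2-A/k^2\le V\le A(kQ+1/k).
\end{equation*}
It follows that $\dot V\le-cV+A/k$, so $\limsup_tV\le0$ and $v\to0$. Then
each $s_i$ reaches zero in finite time and stays there. This makes $k$
eventually constant, a contradiction. Thus $k$ is bounded and
$\int_0^\infty\norm s^2<\infty$.

\textit{Boundedness of the energy.}
The limit of $k$ may be too small for the preceding estimate, so the
monitor is used instead. Constants may now depend on this limit. For
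$\beta\ge1$, take $\varphi_i=\beta^{-2}\tanh(\beta^2s_i)$. Then
$\norm\varphi\le\sqrt n/\beta^2$. Since $|\dot\zeta_i|\le\sigma$,
\begin{equation*}
 |v_i-\dot\varphi_i|\le\sigma+\tanh^2(\beta^2s_i)|v_i|
 \le\sigma+\beta^2|s_i||v_i|.
\end{equation*}
Consequently
$\norm{v-\dot\varphi}^2\le2n\sigma^2+2\beta^4\dot k\norm v^2$. For
$V=\mathcal E+\frac12\xi^\top\Pi-\beta\varphi^\top\Pi$, inequalities
\eqref{eq:energy}--\eqref{eq:cross} give
\begin{equation*}
\begin{aligned}
 \dot V\le{}&-\tfrac{3k}4\norm{\hat v}^2-\tfrac k4\xi^\top G
 -\bigl(\tfrac{\beta\mu}2-A\bigr)\norm v^2\\
 &+A\sqrt Q+AQ/\beta+A_\beta(1+\dot k\mathcal E),
\end{aligned}
\end{equation*}
where only $A_\beta$ depends on $\beta$. Fixing $\beta$ large gives
$\dot V\le-cQ+A(1+\dot k\mathcal E)$. Also $\mathcal E\le A(1+Q)$ and
$|V-\mathcal E|\le A\sqrt{\mathcal E}$. After a constant is added, $V$
lies between positive multiples of $1+\mathcal E$ and satisfies
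\begin{equation*}
 \dot V\le(-c+A\dot k)V+A.
\end{equation*}
Since $\dot k$ is integrable, $V$ is bounded. Hence $v$, $U$, $\hat v$,
$\tau$, and $\dot v$ are bounded, and $\xi,\eta$ stay in a compact subset
of the cube.

\textit{Velocity accuracy.}
The signal $s$ is Lipschitz and square integrable, so $s\to0$. Inequality
\eqref{eq:average} holds with $v_i,s_i$ in place of $z,s$. Since $\dot v$
is bounded, it gives $\limsup_t|v_i|\le\sigma$. If $\rho_i$ converges,
then $\dot\rho_i\to0$ by Barbalat's lemma. The last claim follows from
$\dot q_i-\dot q_{r,i}=\rho_iv_i+\dot\rho_i\xi_i$.
\end{proof}

\begin{remark}
The plant is used only near the closure of the position funnel, so the
theorem applies to the quadrotor attitude example in \cite{gkesoulis2026}
with any body inertia. Unlike that work, it relies on the symmetry of $M$
and the skew-symmetry of $\dot M-2C$, and its velocity guarantee is
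asymptotic. Theorems~\ref{thm:diffupper} and~\ref{thm:closedloop} assume
exact measurements. Persistent noise may make $k$ drift.
\end{remark}

\begin{corollary}\label{cor:iff}
A smooth controller whose closed-loop solutions are confined for every
plant and disturbance satisfying Assumption~\ref{ass:plant}, and for every
initial state in $\mathcal D\times\R^n$, exists if and only if $n=1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:nogo}(b) excludes $n\ge2$. For $n=1$, take a constant
reference and a constant or exponential envelope $\rho$. With
$\xi=(q-q_r)/\rho$, use the smooth controller
\begin{equation*}
\begin{gathered}
 \eta=4(\xi-\xi_d),\qquad \hat v=\dot\xi_d=\atanh\eta,\\
 \tau=-\bigl(G(\xi)+\hat v^3\bigr)/\rho
\end{gathered}
\end{equation*}
on $|\xi|,|\eta|<1$. Let $\Pi=\sqrt M\rho v$. Here $C=\dot M/2$, so
\eqref{eq:errorEL} gives $\dot\Pi=(\tau+f)/\sqrt M$, with no term
quadratic in $v$. The energy
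$\mathcal E=\frac12\Pi^2+U+\frac14\int_0^\eta(\atanh u)^3du$ has a bounded
last term and obeys $\dot{\mathcal E}\le-\hat v^4+A(1+v^2)$.

Take $\varphi=\xi/2-\eta/4$. Then $\dot\varphi=\hat v-v/2$, and
$\varphi G\ge|G|/8$ for $|\xi|\ge3/4$. Hence
\begin{equation*}
 \tfrac d{dt}(\varphi\Pi)\le-c(v^2+|G|)+A(1+|\hat v|^3).
\end{equation*}
For large $\beta$, the function $V=\mathcal E+\beta\varphi\Pi$ satisfies
$\dot V\le-c(v^2+|G|)+A$, because $\hat v^4$ dominates $|\hat v|^3$. Since
$U\le|G|$, this gives $\dot V\le-cV+A$. Thus $v$ and $U$ are bounded, and
$\dot\eta=4(v-\hat v)$ then bounds $\hat v$.
\end{proof}

\section{Conclusions}
A finite-dimensional, time-invariant $C^1$ design that must remain confined
from every initial state cannot prescribe the steady-state accuracy of an
unmeasured velocity without a bound on the uncertainty. For disturbed
Euler--Lagrange systems with at least two degrees of freedom, no single
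such design even ensures boundedness. With exact position measurements, one
relay per coordinate restores both properties and preserves the position
funnel. Whether the impossibility results extend to locally Lipschitz
filters remains open.

\end{document}
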